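# The Worst-Case Oversmoothing Law of Fractional Graph Attention Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The FROND framework evolves node features with a Caputo derivative of order $\beta$, and its linear diffusion model oversmooths at the slow rate $t^{-\beta}$. We determine how much of this protection survives under attention, in continuous time and without source terms. We give an exact formula for the smallest fraction of the feature diameter that can remain at depth $T$, taken as an infimum over all graphs, inputs and row-stochastic attention mechanisms. The fixed-weight dot-product model F-GRAND-nl has the same infimum when graph size, width and weights are unrestricted. This infimum has a phase transition at an explicit order $\beta_*\approx0.235$. For $\beta<\beta_*$ it is $\Theta(T^{-\gamma})$, where $\gamma>2\beta$ solves a Gamma-function equation. At $\beta_*$ it is $\Theta(T^{-\gamma}\log T)$. For $\beta_*<\beta<1$ it is zero at all large depths, and depth-dependent attention can make all node features exactly equal. This cannot happen at $\beta=1$. Finally, for every $\beta<1$, a fraction of order $T^{-\beta}$ is guaranteed at some depth in each window $[\rho T,T]$, for fixed $\rho<1$.

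## 1 Introduction

Deep graph neural networks (GNNs) tend to lose the differences between node features. This oversmoothing is exponentially fast for broad classes of convolutional and attention networks (Oono & Suzuki, 2020; Wu et al., 2023). Kang et al. (2024a) proposed to counter it with memory. Their FROND framework replaces the time derivative in continuous GNNs such as GRAND (Chamberlain et al., 2021) by a Caputo derivative of order $\beta$. For a fixed Laplacian and $0<\beta<1$, they prove convergence at the algebraic rate $\Theta(t^{-\beta})$.

That theorem does not cover their nonlinear model F-GRAND-nl, whose attention is recomputed from the evolving features. A large-time result for each fixed network would not settle the matter either, because the depth $T$ is chosen before the weights are trained. A guarantee for the architecture must hold at the given depth, for all weights. We therefore ask: *how much of the input variation must remain at depth $T$, whatever the attention learns?*

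Memory has two opposing effects. It keeps feeding early features into late layers, which slows smoothing. It also lets attention exchange the roles of nodes over time, so that the contributions of different past depths cancel. We compute the balance between these effects.

**Main contributions.** All results concern continuous-time attention diffusion without source terms.

- We express the worst-case retention at every depth and every $0<\beta\le1$ through one scalar linear integral equation (Theorem 1). F-GRAND-nl has the same worst case as arbitrary attention when its graph, width and weights are unrestricted (Theorem 2).
- We determine the large-depth behavior for every $0<\beta<1$ (Theorem 3). A positive guarantee at all depths exists exactly when $\beta\le\beta_*\approx0.235$, and its exponent exceeds twice the linear one. For $\beta_*<\beta<1$, the guarantee at large depths is worse than with no memory at all.
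- We show that a window of depths restores the linear rate, for every $\beta<1$ and every attention mechanism (Theorem 4).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

We recall the required facts from fractional calculus and then define the models. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\beta$.

### 2.1 Caputo Derivative and the Mittag-Leffler Kernel

Let $J^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$. As usual, $D_t^\beta x=f$ means $x=x(0)+J^\beta f$. With the Mittag-Leffler function $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(\beta k+1)$, put
$$E(t)=E_\beta(-t^\beta),\qquad p(t)=-E'(t)\quad(t>0),\qquad p(t)=0\quad(t\le0).$$
Then $E>0$ and $p$ is a probability density. For bounded measurable $u$, variation of constants (Diethelm, 2010) shows that $D_t^\beta x=u-x$ is equivalent to
$$x(t)=E(t)x(0)+\int_0^tp(t-s)u(s)\,ds.\tag{1}$$
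For $0<\beta<1$ we have the classical representation (Gorenflo et al., 2014)
$$E(t)=\frac{\sin\pi\beta}{\pi}\int_0^\infty e^{-rt}r^{\beta-1}w(r)\,dr,\qquad w(r)=\frac1{1+2r^\beta\cos\pi\beta+r^{2\beta}}.\tag{2}$$
Thus $p$ is decreasing and convex on $(0,\infty)$. Let $c_\beta=\beta/\Gamma(1-\beta)$ and $\nu(t)=c_\beta t^{-1-\beta}$. Since $w$ is bounded and $w(0)=1$,
$$p\le C\nu,\qquad\text{and as }t\to\infty,\quad p\sim\nu,\quad p'\sim\nu',\quad E(t)\sim c_\beta t^{-\beta}/\beta.\tag{3}$$

### 2.2 Fractional Attention Diffusion

Let $\mathbf X(t)\in\mathbb R^{N\times d}$ have rows $\mathbf x_i(t)$. An *attention diffusion* is a continuous solution of
$$D_t^\beta\mathbf X(t)=(\mathbf A(t)-\mathbf I)\mathbf X(t),\tag{4}$$
where $\mathbf A(t)$ is measurable, nonnegative and row-stochastic. Feature-dependent attention is included, by evaluating it along the solution.

**F-GRAND-nl** is the following special case. Take a connected undirected graph without self-loops and a fixed matrix $\mathbf B\in\mathbb R^{d\times d}$, the scaled product of the key and query matrices. Set
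$$A_{ij}(t)=\frac{\exp(\mathbf x_i(t)\mathbf B\,\mathbf x_j(t)^\top)}{\sum_{k\sim i}\exp(\mathbf x_i(t)\mathbf B\,\mathbf x_k(t)^\top)}\quad\text{for }j\sim i,\tag{5}$$
and $A_{ij}=0$ otherwise. The vector field is smooth with linear growth, so solutions are unique and global.

We measure feature variation by the diameter $\Delta(t)=\max_{i,j}\|\mathbf x_i(t)-\mathbf x_j(t)\|_2$. The *worst-case retention* is
$$R_\beta(T)=\inf\frac{\Delta(T)}{\Delta(0)},$$
where the infimum is over all $N$, all $d$ and all attention diffusions with $\Delta(0)>0$. We write $R^{\rm nl}_\beta(T)$ for the infimum over F-GRAND-nl alone, with arbitrary graph, $d$, $\mathbf B$ and input.

## 3 Worst-Case Oversmoothing in FROND

In this section we compute $R_\beta(T)$, transfer the result to F-GRAND-nl, and describe what happens at large depth.

### 3.1 An Exact Formula

Let $\tau=T-t$ be the distance from the output layer. For $\tau\in[0,T]$, define
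$$\theta_T(\tau)=\frac{E(T-\tau)}{E(T)},\qquad(\mathcal K_TM)(\tau)=\int_0^T\big|p(\sigma-\tau)-\theta_T(\tau)p(\sigma)\big|\,M(\sigma)\,d\sigma.$$

**Theorem 1.** *For $0<\beta\le1$ and $T>0$,*
$$R_\beta(T)=\Big(\sum_{n\ge0}(\mathcal K_T^n\theta_T)(T)\Big)^{-1},\tag{6}$$
*where the right side is $0$ if the series diverges.*

**Remark 1.** By (1), layer $T-\tau$ reads the message of layer $T-\sigma$ with weight $p(\sigma-\tau)$. The operator $\mathcal K_T$ compares these weights with those of the output layer. The series is the minimal nonnegative solution of $b=\theta_T+\mathcal K_Tb$. At $\beta=1$ this equation is $b(\tau)=e^\tau+\int_0^\tau e^{\tau-\sigma}b(\sigma)\,d\sigma$, so $R_1(T)=e^{-2T}$.

Arbitrary attention may seem much more flexible than (5), where all depths share one matrix $\mathbf B$. The worst case is nevertheless the same.

**Theorem 2.** *For $0<\beta\le1$ and $T>0$, we have $R_\beta^{\rm nl}(T)=R_\beta(T)$. The infimum is approached on cliques with pendant paths.*

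### 3.2 The Critical Order

For $\beta\le a<1$, define
$$Q_\beta(a)=\frac a\beta\cdot\frac{\Gamma(1-\beta)\,\Gamma(1+\beta-a)}{\Gamma(1-a)}.$$

**Lemma 1.** *There is $\beta_*\in(0,1/2)$ such that $\max_aQ_\beta(a)$ is greater than $2$ for $0<\beta<\beta_*$, equal to $2$ at $\beta_*$, and less than $2$ for $\beta_*<\beta<1$. For $\beta\le\beta_*$, let $\gamma=\gamma(\beta)$ be the smallest root of*
$$Q_\beta(\gamma)=2.\tag{7}$$
*Then $2\beta<\gamma<1$, and $\gamma/\beta\to2$ as $\beta\to0$. If $\beta<\beta_*$, then $Q_\beta>2$ immediately to the right of $\gamma$.*

**Theorem 3.** *The following hold, with constants depending only on $\beta$.*

1. *If $0<\beta<\beta_*$, then $cT^{-\gamma}\le R_\beta(T)\le CT^{-\gamma}$ for all $T\ge2$.*
2. *If $\beta=\beta_*$, then $cT^{-\gamma}\log T\le R_\beta(T)\le CT^{-\gamma}\log T$ for all $T\ge2$.*
3. *If $\beta_*<\beta<1$, there is $T_0(\beta)$ such that $R_\beta(T)=0$ for all $T\ge T_0$. For each such $T$, some attention diffusion with $d=1$ and continuous, strictly positive $\mathbf A(t)$ has $\Delta(0)>0$ and $\Delta(T)=0$.*

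**Remark 2.** By Theorem 2, the three statements about $R_\beta$ also hold for $R_\beta^{\rm nl}$. In particular, for $\beta\le\beta_*$ every F-GRAND-nl network satisfies $\Delta(T)\ge cT^{-\gamma}\Delta(0)$ for $T\ge2$, with one constant for all graphs, widths, weights and inputs.

**Remark 3.** The proof of the lower bound in Theorem 1 also applies to two solutions of $D_t^\beta\mathbf X=\mathcal T(t,\mathbf X)-\mathbf X$, where $\mathcal T(t,\cdot)$ is $1$-Lipschitz in some fixed norm. It gives $\|\mathbf X(T)-\mathbf Y(T)\|\ge R_\beta(T)\|\mathbf X(0)-\mathbf Y(0)\|$. For $\beta\le\beta_*$, all such networks are therefore injective at every depth.

### 3.3 Recovering the Linear Rate

The cancellation behind Theorem 3 is tuned to one output depth. It cannot be sustained over a range of depths.

**Theorem 4.** *For $\beta,\rho\in(0,1)$ there is $c(\beta,\rho)>0$ such that every attention diffusion satisfies*
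$$\max_{\rho T\le t\le T}\Delta(t)\ge\frac{c(\beta,\rho)}{1+T^\beta}\,\Delta(0)\qquad\text{for all }T>0.$$
*The exponent $\beta$ cannot be lowered.*

## 4 Consequences for the Selection of $\beta$

The table gives approximate solutions of (7). No proof uses these values.

| $\beta$ | 0.1 | 0.15 | 0.2 | $\beta_*\approx0.235$ |
|---|---|---|---|---|
| $\gamma(\beta)$ | 0.20 | 0.32 | 0.45 | 0.67 |

Nine of the ten orders tuned for F-GRAND-nl in Table 1 of Kang et al. (2024a) exceed $\beta_*$. This does not mean that those trained networks collapse. It means that any guarantee for them at a single large depth must use properties of the graph, the weights or the data. Two design choices give a guarantee without such information: take $\beta\le\beta_*$, or give the decoder access to the features on a window of depths.

## 5 Conclusion

We have determined the worst-case oversmoothing of fractional attention diffusion, including F-GRAND-nl of unrestricted size. Memory protects the output layer at all depths precisely when $\beta\le\beta_*$, with an exponent that the linear theory does not predict. Over a window of depths, it gives protection at the linear rate for every $\beta<1$.

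## Appendix A Related Work

**Oversmoothing and fractional GNNs.** Wu et al. (2023) and Hou & Tang (2026) study collapse under attention without memory. The algebraic rate of Kang et al. (2024a) and the analysis of Deniskin & Estrada (2026) concern a fixed Laplacian. Other work on FROND treats robustness (Kang et al., 2024b) and distributed orders (Zhao et al., 2024). Our lower bounds hold at a prescribed depth, uniformly over attention.

**Separation of fractional trajectories.** The closest mathematical result is due to Cong & Tuan (2017). They give Mittag-Leffler lower bounds for scalar and triangular systems, and use a complex zero of $E_\beta$ to make two trajectories of a planar system meet. Their example is not required to come from a stochastic matrix. Theorem 3 identifies the orders for which meeting is possible under that constraint. Cong et al. (2014) rule out exponential decay for linear systems with bounded coefficients, and Theorem 4 is a uniform finite-depth counterpart for (4). For subdiffusion with time-dependent coefficients, Vergara & Zacher (2015) prove decay estimates, and Zhang & Zhou (2022) prove backward stability under conditions on the coefficients and the terminal time.

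**Techniques.** Rewriting a fractional terminal value problem as a Fredholm equation is standard (Diethelm & Ford, 2012). The alternative between a power supersolution and a compactly supported subsolution is modeled on the theory of Hardy potentials (Baras & Goldstein, 1984). Truncated subsolutions come from the study of spreading fronts (Aronson & Weinberger, 1978; Diekmann, 1978).

## Appendix B Proofs of Results

### B.1 Proof of Theorem 1

Besides $\mathcal K_T$, we use the positive operator
$$(\mathcal KM)(\tau)=\int_0^\infty|p(\sigma-\tau)-p(\sigma)|\,M(\sigma)\,d\sigma.$$

**Lemma 2.** *Every attention diffusion satisfies $\Delta(t)\le\Delta(0)$. Moreover, $M(\tau)=\Delta((T-\tau)_+)$ satisfies, on $[0,T]$,*
$$M\le M(0)\,\theta_T+\mathcal K_TM\qquad\text{and}\qquad M\le M(0)+\mathcal KM.\tag{8}$$

*Proof.* Fix two nodes and put $x=\mathbf x_i-\mathbf x_j$ and $u=(\mathbf{AX})_i-(\mathbf{AX})_j$. Then (1) holds. The rows of $\mathbf{AX}$ lie in the convex hull of the rows of $\mathbf X$, so $\|u(t)\|\le\Delta(t)$.

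At a maximum point $t$ of $\Delta$ on $[0,T]$, (1) gives $\Delta(t)\le E(t)\Delta(0)+(1-E(t))\Delta(t)$. Hence $\Delta(t)\le\Delta(0)$.

Eliminating $x(0)$ between (1) at times $T-\tau$ and $T$ gives
$$x(T-\tau)=\theta_T(\tau)x(T)+\int_0^T\big[p(\sigma-\tau)-\theta_T(\tau)p(\sigma)\big]u(T-\sigma)\,d\sigma.\tag{9}$$
Taking norms and maximizing over $i,j$ proves the first inequality. For the second, set $u(t)=x(0)$ for $t<0$. Then (1) reads $x(T-\tau)=\int_0^\infty p(\sigma-\tau)u(T-\sigma)\,d\sigma$. Subtract the case $\tau=0$ and take norms. ∎

The next lemma is a converse to the first inequality in (8).

**Lemma 3.** *Let $M\ge0$ be continuous on $[0,T]$ and not identically zero, and let $\delta\ge0$. Suppose that $\delta\theta_T+\mathcal K_TM>M$ on the closed support of $M$. Then there is an attention diffusion with $d=1$ and continuous, strictly positive $\mathbf A(t)$, whose outputs at depth $T$ are $\pm\delta$ and for which $\Delta(0)\ge2\max M$. In particular, $R_\beta(T)\le\delta/\max M$.*

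*Proof.* Call a continuous scalar function $u$ admissible if $|u(t)|\le M(T-t)$. Let $y^u$ solve $D_t^\beta y=u-y$ with $y(T)=\delta$. This solution exists by (1), because $E(T)>0$.

Approximating the sign of the kernel in (9) by continuous functions gives
$$\sup_u y^u(T-\tau)=\delta\theta_T(\tau)+\mathcal K_TM(\tau).$$
By compactness, there are admissible $u_1,\dots,u_n$ such that $\max_jy^{u_j}(T-\tau)>M(\tau)$ on the support of $M$.

Take $2n$ nodes, with features $y_{\pm j}=\pm y^{u_j}$ and target messages $u_{\pm j}=\pm u_j$. Consider the relatively open set of times at which $Y(t):=\max_k|y_k(t)|>M(T-t)$. At these times,
$$\varphi_t(\lambda)=\frac{\sum_ky_k(t)e^{\lambda y_k(t)}}{\sum_ke^{\lambda y_k(t)}}$$
is an increasing bijection from $\mathbb R$ onto $(-Y(t),Y(t))$. By symmetry, $\varphi_t(0)=0$ for all $t$. Hence $\lambda_i(t)=\varphi_t^{-1}(u_i(t))$ is continuous on this set and vanishes when $T-t$ is outside the support of $M$. It extends continuously by zero to $[0,T]$.

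Let $A_{ik}(t)$ be the softmax over $k$ of $\lambda_i(t)y_k(t)$. Then $(\mathbf Ay)_i=u_i$, so $y$ solves (4). Lemma 2 gives $\Delta(0)\ge\max_t\Delta(t)\ge2\max M$. ∎

*Proof of Theorem 1.* Since $\theta_T\ge1$, the function $M$ of Lemma 2 satisfies $M\le\Delta(0)\theta_T$. Iterating (8) gives
$$\Delta(0)\le\Delta(T)\sum_{k<n}\mathcal K_T^k\theta_T(T)+\Delta(0)\,\mathcal K_T^n\theta_T(T).$$
If the series converges, the last term tends to zero. This proves "$\ge$" in (6).

Conversely, $b_n=\sum_{k\le n}\mathcal K_T^k\theta_T$ is continuous, because translation is continuous in $L^1$. It satisfies $\theta_T+\mathcal K_Tb_n\ge b_n$. Lemma 3 therefore applies with any $\delta>1$ and gives $R_\beta(T)\le\delta/b_n(T)$. Let $\delta\downarrow1$ and $n\to\infty$. ∎

### B.2 Proof of Theorem 2

Clearly $R_\beta^{\rm nl}\ge R_\beta$. By B.1, it suffices to imitate a scalar example $y$ from Lemma 3, whose outputs lie in $[-\delta,\delta]$. Constants in this subsection may depend on all choices already made.

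We use the following standard consequence of the fractional Grönwall inequality (Diethelm, 2010, Chapter 6).

**(P)** Let $Z$ solve $D_t^\beta Z=F(t,Z)$ on $[0,T]$, with $F$ uniformly Lipschitz in $Z$ on a tube around the trajectory. Suppose $\tilde Z$ has the same input and satisfies the equation up to an error of size $\epsilon$ while it stays in the tube. Then $\|\tilde Z-Z\|_\infty=O(\epsilon)$ as $\epsilon\to0$.

**Step 1: removing self-loops.** Duplicate every node and replace $\mathbf A$ by $\begin{pmatrix}0&\mathbf A\\\mathbf A&0\end{pmatrix}$. This preserves the features and makes the diagonal zero. Call the resulting $N$ nodes the *core*.

Approximate the new matrix uniformly by smooth entries $a_{ij}(t)>0$, $j\ne i$, with $\sum_{j\ne i}a_{ij}=1-2\eta$ for a small constant $\eta>0$. By (P), the solution of
$$D_t^\beta y_i=\sum_{j\ne i}a_{ij}y_j-y_i\tag{10}$$
with the same input is arbitrarily close to the original one.

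**Step 2: a driven dot-product network.** Give each node features $(y,q,k)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, and use the scores $\langle q_i,k_j\rangle$. Make the core a clique. Give core node $i$ two further neighbors, both carrying prescribed features $(0,\tilde q_i(t),\tilde k_i(t))$. With $e_i$ the standard basis vectors, define
$$k_i=e_i,\qquad q_i=\sum_{j\ne i}(\log a_{ij})\,e_j+\Big(2\eta\log\eta+\sum_{j\ne i}a_{ij}\log a_{ij}\Big)e_i,$$
$$\tilde k_i=\frac1{2\eta}\Big(e_i-\sum_{j\ne i}a_{ij}e_j\Big),\qquad\tilde q_i=\frac1{2\eta}\Big(q_i+D_t^\beta q_i-\sum_{j\ne i}a_{ij}q_j\Big).$$
All these functions are continuous on $[0,T]$. We have $\langle q_i,k_j\rangle=\log a_{ij}$ for $j\neq i$, and $\langle q_i,\tilde k_i\rangle=\log\eta$. So node $i$ gives weight $a_{ij}$ to core node $j$ and weight $\eta$ to each further neighbor. With $y$ from (10), the triples $(y_i,q_i,k_i)$ solve the driven core equations exactly. By (P), a small uniform change of $(\tilde q_i,\tilde k_i)$ changes this solution only slightly.

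**Step 3: generating the drivers.** Consider a path with nodes $1,\dots,n+1$, where $n\ge2$, and the *one-way dynamics*
$$D_t^\beta z_l=z_{l+1}-z_l\quad(l\le n),\qquad D_t^\beta z_{n+1}=z_n-z_{n+1},\qquad z_{n+1}(0)=z_n(0).$$
Let $P_0=E$ and $P_{m+1}=p*P_m$. These are the fractional Poisson probabilities (Mainardi et al., 2004). They are nonnegative and sum to $1$. By (1),
$$z_l(t)=\sum_{m\ge0}P_m(t)\,z_{\min(l+m,n)}(0).\tag{11}$$

The span of the $P_m$ is dense in $C[0,T]$. To see this, note that for $|s|<1$,
$$\sum_ms^mP_m(t)=E_\beta\big(-(1-s)t^\beta\big),$$
since both sides solve $Y=E+s\,p*Y$. If a finite signed measure $\mu$ annihilates all $P_m$, the entire function $\lambda\mapsto\int E_\beta(\lambda t^\beta)\,d\mu(t)$ therefore vanishes. Thus $\int t^{\beta k}d\mu=0$ for all integers $k\ge0$, and $\mu=0$ by the Weierstrass theorem.

Choose $n$ and the initial $(q,k)$ values on the path so that $z_1$ approximates $(\tilde q_i,\tilde k_i)$. Give the path the signal $y=0$. Attach two copies of it to core node $i$ through their first nodes, which replace the prescribed neighbors of Step 2.

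**Step 4: enforcing the one-way dynamics.** Add two scalar channels $\chi$ and $\ell$, and use the bilinear scores
$$\langle q_i,k_j\rangle+\Lambda\chi_i\ell_j.$$
Initialize $(\chi,\ell)$ as $(0,0)$ on the core. At node $l$ of the first copy of each path use $(1,\min(l,n))$, and on the second copy use the negative of this pair. We now have an F-GRAND-nl network.

Exchanging the two copies of every path and negating $(\chi,\ell)$ at all nodes preserves both the equations and the input. By uniqueness, the solution has this symmetry. Hence $\chi=\ell=0$ on the core at all times, and the core equations do not involve $\Lambda$. It suffices to follow $(y,q,k)$ on the core and all channels on the first copies.

Regard the core node as node $0$ of its path. Under the one-way dynamics, $\chi=1$ on the path, and (11) gives
$$\ell_{l+1}(t)-\ell_{l-1}(t)\ge P_0(t)\ge E(T)>0\qquad(1\le l\le n).$$
On a small tube around that trajectory, the score that node $l$ gives to node $l+1$ therefore exceeds its score for node $l-1$ by at least $\Lambda E(T)/4-O(1)$. Node $n+1$ has only one neighbor. So the network satisfies the core equations coupled to one-way paths, up to an error $O(e^{-\Lambda E(T)/4})$. That limiting system does not depend on $\Lambda$, and (P) gives uniform convergence to it as $\Lambda\to\infty$.

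**Step 5: rescaling.** Given $\epsilon>0$, Steps 1–4 produce a network whose $y$-channel has the original input diameter and ends in $[-\delta-\epsilon,\delta+\epsilon]$. Multiply all other channels by $s>0$ and $\mathbf B$ by $s^{-2}$. The attention is unchanged, since the scores do not involve $y$. For small $s$ we get $\Delta(T)\le2\delta+3\epsilon$, while $\Delta(0)$ is at least the original input diameter. ∎

### B.3 Proof of Lemma 1

The function $Q_\beta$ extends continuously to $[\beta,1]$, with $Q_\beta(\beta)=1$ and $Q_\beta(1)=0$. With $\psi=\Gamma'/\Gamma$,
$$\partial_a^2\log Q_\beta=-a^{-2}+\psi'(1+\beta-a)-\psi'(1-a)<0,$$
so $Q_\beta$ is strictly log-concave. For $\beta<a<1$, strict log-convexity of $\Gamma$ gives $\Gamma(1-\beta)\Gamma(1+\beta-a)<\Gamma(1-a)\Gamma(1)$. Hence $Q_\beta(a)<a/\beta$. This shows that $\max Q_\beta<2$ for $\beta\ge1/2$, and that any root of (7) exceeds $2\beta$.

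For $\beta\le1/2$ and $a>\beta$,
$$\partial_\beta\log Q_\beta=-\beta^{-1}-\psi(1-\beta)+\psi(1+\beta-a)\le-2+\psi(1)-\psi(1/2)=-2+2\log2<0.$$
So the continuous function $\beta\mapsto\max Q_\beta$ is strictly decreasing on $(0,1/2]$ wherever it exceeds $1$. Finally, $Q_\beta(k\beta)\to k$ as $\beta\to0$, for each $k>1$. This gives the existence of $\beta_*$ and the limit $\gamma/\beta\to2$. The last claim follows from log-concavity. ∎

### B.4 Proof of Theorem 3

The proof rests on the action of $\mathcal K$ on powers. For $\beta<a<1$, put
$$d_a=(I-\mathcal K)[\tau^a],\qquad\kappa(a)=c_\beta\,\frac{Q_\beta(a)-2}{a-\beta}.$$

By (2), $p$ is a mixture of the exponential densities $re^{-rt}$. For each of them, the difference inside the absolute value in $\mathcal K$ is negative for $\sigma<\tau$ and positive for $\sigma>\tau$. So $\mathcal K$ is the same mixture of the corresponding operators. The component of rate $r$ contributes $r^{-a}g_a(r\tau)$ to $d_a(\tau)$, where
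$$g_a(s)=s^a-\int_0^\infty(s+v)^ae^{-v}dv+\Gamma(1+a)-2\int_0^sv^ae^{-v}dv.$$
Since $g_a(s)=O(\min(s^a,1))$, we obtain the absolutely convergent formula
$$d_a(\tau)=\frac{\sin\pi\beta}\pi\,\tau^{a-\beta}\int_0^\infty g_a(s)\,s^{\beta-a-1}\,w(s/\tau)\,ds.\tag{12}$$
Differentiating $g_a$ and integrating by parts in $v$ gives
$$g_a'(s)=a(1-a)\int_0^\infty(s+v)^{a-2}e^{-v}dv-2s^ae^{-s}.\tag{13}$$
We also have the Beta integral
$$\int_0^\infty s^{\beta-a}(s+v)^{a-2}ds=v^{\beta-1}\,\frac{\Gamma(1+\beta-a)\Gamma(1-\beta)}{\Gamma(2-a)}.$$
Together they give $\int_0^\infty g_a'(s)s^{\beta-a}ds=\Gamma(1+\beta)(Q_\beta(a)-2)$. An integration by parts in $s$ now yields
$$\frac{\sin\pi\beta}\pi\int_0^\infty g_a(s)\,s^{\beta-a-1}ds=\kappa(a).\tag{14}$$

**Lemma 4.** *Let $\beta\le\beta_*$.*

- *(a) For each $a\in(2\beta,1)$, $d_a(\tau)=\kappa(a)\tau^{a-\beta}+O(\tau^{a-2\beta})$, uniformly in $\tau>0$.*
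- *(b) $d_\gamma\ge0$, and for each $\tau_0>0$ we have $d_\gamma(\tau)\ge c(\tau_0)\,\tau^{\gamma-2\beta}$ on $[\tau_0,\infty)$, with $c(\tau_0)>0$.*
- *(c) If $\beta=\beta_*$, then $(I-\mathcal K)[\tau^\gamma\log\tau]=d_\gamma\log\tau+O(\tau^{\gamma-2\beta})$, uniformly in $\tau>0$.*

*Proof.* (a) Subtract $\tau^{a-\beta}$ times (14) from (12) and use $|1-w(r)|\le3r^\beta$. The resulting integral converges because $a>2\beta$.

(b) The first term in (13) is log-convex, being a mixture of log-convex functions. The function $2s^ae^{-s}$ is strictly log-concave. Their ratio is therefore strictly log-convex, and it tends to infinity at $0$ and at $\infty$. Also $g_a(0)=0$ and $g_a(\infty)=-\Gamma(1+a)$. So $g_a$ first increases, then decreases, and then increases to a negative limit. Hence $g_\gamma$ is positive on some interval $(0,s_0)$ and negative on $(s_0,\infty)$.

Since $\beta<1/2$, the function $w$ is strictly decreasing. Using $\kappa(\gamma)=0$ to subtract the constant $w(s_0/\tau)$ in (12), we get
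$$d_\gamma(\tau)=\frac{\sin\pi\beta}\pi\,\tau^{\gamma-\beta}\int_0^\infty|g_\gamma(s)|\,\big|w(s/\tau)-w(s_0/\tau)\big|\,s^{\beta-\gamma-1}ds>0.$$
As $\tau\to\infty$, we have $\tau^\beta|w(s/\tau)-w(s_0/\tau)|\to2\cos(\pi\beta)\,|s^\beta-s_0^\beta|$. Fatou's lemma and the continuity of $d_\gamma$ give (b).

(c) The bound $|g_a(s)|\le C\min(s^{\operatorname{Re}a},1)$ holds for complex $a$ near $\gamma$. So $\tau^{-a}d_a(\tau)-\kappa(a)\tau^{-\beta}$ is holomorphic there and uniformly $O(\tau^{-2\beta})$. By Cauchy's estimate, its derivative in $a$ at $\gamma$ obeys the same bound. At $\beta=\beta_*$, the point $\gamma$ maximizes $Q_\beta$, so $\kappa'(\gamma)=0$. This proves (c). ∎

**Lower bounds in parts 1 and 2.** Suppose $b$ is continuous and positive on $[0,\infty)$, with
$$b\ge b(T)\ \text{ on }[T,\infty),\qquad b-\mathcal Kb\ge1\ \text{ on }[0,T].\tag{15}$$
We claim that $R_\beta(T)\ge1/b(T)$. The function $M$ of Lemma 2 is constant on $[T,\infty)$, so $\lambda=\sup M/b$ is attained in $[0,T]$. At a maximum point, (8) gives
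$$\lambda b\le M(0)+\lambda\mathcal Kb\le M(0)+\lambda b-\lambda.$$
Thus $\lambda\le M(0)$, and $\Delta(0)=M(T)\le\Delta(T)\,b(T)$, as claimed.

We have $\mathcal K1=2(1-E)$. Fix $\tau_0$ with $E(\tau_0)=5/6$. Then $(I-\mathcal K)3$ is at least $2$ on $[0,\tau_0]$ and at least $-3$ everywhere. By Lemma 4(b), the function $b=3+C_1\tau^\gamma$ satisfies (15) for a large constant $C_1$. Hence, for all $\beta\le\beta_*$ and $T>0$,
$$R_\beta(T)\ge(3+C_1T^\gamma)^{-1}.$$

To gain the logarithm at $\beta=\beta_*$, we may assume that $T$ is large. For a large constant $K$, let
$$H(\tau)=\tau^\gamma\log(KT/\tau),\qquad\bar H(\tau)=H(\min(\tau,T)).$$
For $\tau\le T$,
$$(\mathcal KH-\mathcal K\bar H)(\tau)=\int_T^\infty\Big[(\sigma^\gamma-T^\gamma)\log K-\sigma^\gamma\log\frac\sigma T\Big]\big(p(\sigma-\tau)-p(\sigma)\big)\,d\sigma.$$
For large $K$, the bracket is nonnegative on $[T,2T]$. For $\sigma\ge2T$, the kernel lies between two constant multiples of $\tau\sigma^{-2-\beta}$, by (3). That part of the integral is thus at least $(c\log K-C)\,\tau T^{\gamma-1-\beta}\ge0$.

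By Lemma 4(c), it follows that on $[0,T]$,
$$\bar H-\mathcal K\bar H\ge d_\gamma\log(KT/\tau)-C\tau^{\gamma-2\beta}.$$
On $[0,\tau_0]$ the right side is at least $-C$. On $[\tau_0,T]$, Lemma 4(b) shows that for large $K$ it is at least $c\,\tau^{\gamma-2\beta}\log(eT/\tau)\ge c'\log T$. Therefore $b=3+4\bar H/(c'\log T)$ satisfies (15) for large $T$, and $b(T)\le CT^\gamma/\log T$.

**Upper bounds in parts 1 and 2.** Since $R_\beta\le1$, we may again take $T$ large. Fix a small $\epsilon\in(0,\beta)$ with $\gamma-\epsilon>2\beta$. Then $\kappa(\gamma-\epsilon)<0$. If $\beta<\beta_*$, we also arrange that $\gamma+\epsilon<1$ and $\kappa(\gamma+\epsilon)>0$. For large $L$, put
$$h(\tau)=\begin{cases}\tau^\gamma+\tau^{\gamma-\epsilon}-3L^{-\epsilon}\tau^{\gamma+\epsilon},&\beta<\beta_*,\\[2pt]\tau^\gamma\log\dfrac L{e\tau}+\tau^{\gamma-\epsilon}\log L,&\beta=\beta_*.\end{cases}$$

At infinity, the negative term $\kappa(\gamma-\epsilon)\tau^{\gamma-\epsilon-\beta}$ dominates $\tau^{\gamma-2\beta}\log\tau$. Also, $d_{\gamma+\epsilon}$ is bounded below when $\beta<\beta_*$. So Lemma 4(a) and (c) give
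$$h-\mathcal Kh\le\delta_L\ \text{ on }[0,\infty),\qquad\delta_L=\begin{cases}C,&\beta<\beta_*,\\C\log L,&\beta=\beta_*.\end{cases}$$
In both cases $h(\tau)\le-\tau^\gamma/2$ for $\tau\ge L$. The positive part $M=h_+$ is therefore supported in $[0,L]$. It satisfies $\max M\ge cL^\gamma$ and, by (3), $\int pM\le CL^{\gamma-\beta}$.

For $\tau\le L$, convexity of $p$ gives
$$\mathcal K(M-h)(\tau)\ge\int_{2L}^{3L}\tau\,|p'(3L)|\,\frac{\sigma^\gamma}2\,d\sigma\ge c\,\tau L^{\gamma-\beta-1}.$$
For any nonnegative $M$ supported in $[0,T]$, the triangle inequality gives
$$\mathcal K_TM\ge\mathcal KM-(\theta_T-1)\int pM.\tag{16}$$
If $\tau\le L\le T/2$, then $\theta_T(\tau)-1\le\tau p(T/2)/E(T)\le C\tau/T$. Hence, on the support of $M$,
$$\mathcal K_TM-M\ge-\delta_L+\tau L^{\gamma-\beta}\Big(\frac cL-\frac CT\Big).$$
Take $L$ to be a small constant multiple of $T$, so that the last term is nonnegative. Lemma 3 with $\delta=\delta_L+1$ gives $R_\beta(T)\le C(\delta_L+1)T^{-\gamma}$, as required.

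**Part 3.** Let $\beta_*<\beta<1$. We construct a compactly supported $M$ to which Lemma 3 applies with $\delta=0$. Observe that
$$(\mathcal KM-M)(\tau)=\int_\tau^\infty\big(M(\sigma)-M(\tau)\big)\big(p(\sigma-\tau)-p(\sigma)\big)\,d\sigma-M(\tau)\int_\tau^\infty p+\int_0^\tau Mp.\tag{17}$$
Let $\mathcal GM(\tau)$ be the right side with $\nu$ in place of $p$. This corresponds to replacing $w$ by $1$ in the exponential mixture. So the computation of (12) and (14) gives $\mathcal G[\tau^a]=-\kappa(a)\tau^{a-\beta}$ for $\beta<a<1$.

For $\epsilon\ge0$ and $a\in\mathbb R$, define
$$G_\epsilon(a)=\mathcal G\big[s^ae^{-\epsilon\log^2s}\big](1).$$
We first check that $G_0(a)\in(0,\infty]$ for every real $a$.

- For $\beta<a<1$, we have $G_0(a)=-\kappa(a)>0$ by Lemma 1.
- For $a\le\beta$, the third term in (17) is $+\infty$ and the other two are finite.
- For $a\ge1$, the third term is positive. The sum of the first two terms increases with $a$. On $(\beta,1)$ that sum equals $c_\beta(1-Q_\beta(a))/(a-\beta)$, which is already positive near $a=1$.

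For $\epsilon>0$, the function $G_\epsilon$ is finite and continuous. As $a\to+\infty$, its first term tends to $+\infty$. As $a\to-\infty$, its third term grows exponentially, while its first term is at least $-O(1+|a|)$. So the sets $\{G_\epsilon\le0\}$ are compact. By monotone convergence, $G_\epsilon\uparrow G_0$ as $\epsilon\downarrow0$, so these sets are nested with empty intersection. We can therefore fix $\epsilon>0$ with $G_\epsilon>0$ on $\mathbb R$.

Fix $a_0\in(\beta,1)$. For $\eta\in(0,1)$, put $\Phi(\tau)=e^{-\epsilon\log^2\tau}$ and $h=\tau^{a_0}(\Phi-\eta)$. Since $\Phi(\tau s)=\Phi(\tau)\,s^{-2\epsilon\log\tau}\,\Phi(s)$, scaling gives
$$\mathcal Gh(\tau)=\tau^{a_0-\beta}\Big[\Phi(\tau)\,G_\epsilon(a_0-2\epsilon\log\tau)-\eta\,G_0(a_0)\Big].$$
Outside some compact set $S\subset(0,\infty)$ independent of $\eta$, we have $G_\epsilon(a_0-2\epsilon\log\tau)>G_0(a_0)$. There the bracket is positive whenever $\Phi\ge\eta$. On $S$ it is positive once $\eta$ is small.

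Fix such an $\eta$. Then $M=h_+$ is nonzero and Lipschitz, with compact support $\{\Phi\ge\eta\}\subset(0,\infty)$. Since $M\ge h$ with equality on this support, we have $\mathcal GM\ge\mathcal Gh>0$ there.

Now let $M_L=M(\cdot/L)$ and $p_L(s)=L^{1+\beta}p(Ls)$. The quantity $L^\beta(\mathcal KM_L-M_L)(L\tau)$ is the right side of (17) with $p_L$ in place of $p$. Uniformly on the support of $M$, it differs from $\mathcal GM(\tau)$ by
$$O\Big(\int_0^\infty\min(s,1)\,|p_L(s)-\nu(s)|\,ds\Big).$$
This tends to zero as $L\to\infty$, by (3) and dominated convergence. Fix $L$ such that $\mathcal KM_L>M_L$ on the support of $M_L$.

As $T\to\infty$, $\theta_T\to1$ uniformly on that support. By (16), we get $\mathcal K_TM_L>M_L$ there for all large $T$. Lemma 3 with $\delta=0$ gives the required attention diffusion. ∎

### B.5 Proof of Theorem 4

Suppose the bound fails. Then there are attention diffusions with $\Delta_n(0)=1$ and depths $T_n$ such that
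$$\epsilon_n:=(1+T_n^\beta)\max_{[\rho T_n,T_n]}\Delta_n\to0.$$
For each $n$, choose two nodes realizing $\Delta_n(0)$, let $v=\mathbf x_i(0)-\mathbf x_j(0)$, and put
$$\xi_n(t)=\big\langle v,\ \mathbf x_i(T_nt)-\mathbf x_j(T_nt)\big\rangle,\qquad0\le t\le1.$$
Then $\xi_n(0)=1$, and $|\xi_n|\le1$ by Lemma 2. On $[\rho,1]$ we have $|\xi_n|\le\epsilon_n$ and $|D_t^\beta\xi_n|\le2\epsilon_n$. So $J^{1-\beta}(\xi_n-1)(t)=\int_0^tD_s^\beta\xi_n\,ds$ varies by at most $2\epsilon_n$ on $[\rho,1]$.

Let $\xi$ be a weak-$*$ limit in $L^\infty(0,1)$ of a subsequence. It vanishes on $[\rho,1]$, and
$$t\mapsto\int_0^\rho(t-s)^{-\beta}\xi(s)\,ds-\frac{t^{1-\beta}}{1-\beta}$$
is constant on $(\rho,1)$. This function is real analytic on $(\rho,\infty)$, so it is constant there as well. But it tends to $-\infty$ as $t\to\infty$, a contradiction.

For sharpness, take a single edge. Then $\Delta(t)=E_\beta(-2t^\beta)\Delta(0)$, which is of order $T^{-\beta}\Delta(0)$ throughout $[\rho T,T]$ as $T\to\infty$. ∎

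## Limitations

The results concern the continuous equation (4). They do not cover numerical solvers, source or reaction terms, or normalization layers. They describe the worst case, which may be far from the behavior of trained networks. The F-GRAND-nl networks of Theorem 2 may need long paths and very large weights, and their small auxiliary channels do not collapse. For F-GRAND-nl with $\beta_*<\beta<1$ and large $T$, we prove that the infimum is zero. Exact equality $\Delta(T)=0$ is proved only for depth-dependent attention. The worst case on a prescribed graph, or under a bound on the weights, is not determined here.
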